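\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\lin}{\mathcal{L}_{lin}}
\newcommand{\target}{c^*}
\newcommand{\scriptF}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Analysis of Error-Driven Featuring for Linear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the number of labels needed to teach a maximum margin linear classifier when a feature may be added only in response to a training error. Meek, Simard and Zhu proved that $2(d+1)$ labels suffice for a minimal sufficient set of $d$ features. We give a short, self-contained proof in which one lemma, resting on a single linear dependence, is applied twice. The proof yields the better bound $2d+1$, and a separate example shows that this is the exact worst case for every $d\geq 2$.
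\end{abstract}

\section{Introduction}

A teacher who builds a classifier interactively supplies both features and labels. In the Error-Driven-Featuring (EDF) protocol of Meek, Simard and Zhu (2016), the labels have two jobs. They must expose the training errors that entitle the teacher to add features, and they must lead the learner to the target once the features are in place. The main result of that paper, its Proposition~5, is that $2(|F|+1)$ labels do both jobs for the maximum margin learner and a minimal sufficient feature set $F$.

The original proof treats the two jobs by different methods. For the first it relies on Kirchberger's separation theorem. For the second it studies the closest pairs of points in two convex hulls, minimizes the dimensions of the faces that contain them, and applies Carath\'eodory's theorem twice.

In this paper we treat the two jobs as one. In both, the teacher must rule out a convex set of hypotheses: those that use too few features, or those whose weight vector is too short. In both, the target supplies a function that no example rules out. With that function as the origin, the examples in a minimal solution correspond to linearly independent vectors, so counting dimensions counts labels. The argument uses no faces, optimality conditions or separation theorems. It also saves one label, and we show that no further label can be saved in general.

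\section{Related Work}

The model and the protocols are those of Meek, Simard and Zhu (2016), hereafter MSZ. Their teacher chooses examples from a fixed pool. Liu and Zhu (2016) study linear learners whose teacher may instead construct examples freely.

One related body of work concerns support vectors. The fact that $d+1$ examples determine the maximum margin hyperplane in $\real^d$ goes back to Vapnik and Chervonenkis (1974); see also Long and Long (2020, Appendix~A). Bousquet et al (2020) use it in the form of our Proposition~\ref{prop:spec}, in which further examples do no harm. A familiar derivation combines the Karush--Kuhn--Tucker conditions with Carath\'eodory's theorem. Another uses Helly's theorem, as Calafiore and Campi (2005) do for general convex programs. Adams, Farnell and Story (2020) relate support vectors to Radon partitions of the data.

A second body of work concerns small inseparable sets. Kirchberger (1903) showed that an inseparable finite set in $\real^d$ has an inseparable subset of at most $d+2$ points, and Meek (2016) applied this to teaching. Rademacher and Schoenberg (1950) derived the theorem from Helly's, and Shimrat (1955) gave another short proof. The refinement in our Proposition~\ref{prop:inval}, that one of the points can be prescribed, is due to Watson (1973).

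The two derivations from Helly's theorem are the closest to ours. Our Lemma~\ref{lem:exclude} is a special case of that theorem, and the device in its proof, splitting a dependence by sign, is Radon's (1921). A proof assembled from those sources passes from Radon's theorem to Helly's, and from there to Kirchberger's theorem and the bound for convex programs. We replace that chain with a direct proof of the one case that teaching needs. Our contributions are this shorter route, the bound $2|F|+1$ and the matching example.

\section{Features, Labels and the Linear Learner}

In this section we fix the model. As in the cost bounds of MSZ, the set of objects $X$ is finite, and we take it to be nonempty. The target $\target$ gives each object $x$ a label $y_x$, which we write as $\pm1$. Labels are always correct, so we identify a training set with a subset $T\subseteq X$.

A \emph{feature} is a real function on $X$, and a set $F$ of $d$ features maps each object to a point $F(x)\in\real^d$. A \emph{feature lattice} $\scriptF$ is a family of finite feature sets in which each nonempty member is obtained from another member by adding one feature.

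A \emph{hypothesis over $F$} is a pair $h=(w,b)\in\real^{d+1}$, regarded as the function $h(x)=w\cdot F(x)+b$. We say that $h$ \emph{separates} $T$ if $y_xh(x)>0$ for all $x\in T$, and that it \emph{fits} $T$ if $y_xh(x)\geq1$ for all $x\in T$. A set that is separable over $F$ is separable over every superset of $F$, by giving the new features weight zero.

If $T$ is separable and has both labels, the learner $\lin(F,T)$ classifies by the maximum margin hyperplane. A separating hypothesis scaled so that $\min_{x\in T}y_xh(x)=1$ has margin $1/\|w\|$. The learner therefore returns the sign of the unique hypothesis that fits $T$ with least $\|w\|$.\footnote{Existence and uniqueness are implicit in the definition of the learner, and are quickly checked. A bound on $\|w\|$ bounds $b$, so a minimizer exists by compactness. Two minimizers have the same $w$, or their midpoint would have a shorter one. If their offsets differed, the midpoint would satisfy every constraint strictly and could be scaled down.} If $T$ has only one label, it returns that constant. If $T$ is empty or inseparable, it returns the constant $-1$. Thus the learner errs on $T$ exactly when $T$ is inseparable over $F$, and such a $T$ is called an \emph{invalidation set} for $F$.

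A feature set $F$ is \emph{sufficient} if $\lin(F,T)=\target$ for some $T$. Since $X$ is finite, this holds exactly when $X$ is separable over $F$. A sufficient $F\in\scriptF$ is \emph{minimal} if no proper subset of it in $\scriptF$ is sufficient.

\section{Teaching Protocols and Costs}

Both protocols of MSZ start with no features and no labels, retrain after every action, and stop when the learner returns $\target$. Features are added one at a time within $\scriptF$. Under \emph{Open-Featuring}, the teacher may add a feature or a label at any step. Under \emph{Error-Driven-Featuring}, the following round is repeated.
\begin{enumerate}
\item The teacher labels one object.
\item As long as the learner errs on the training set, the teacher adds a feature.
\end{enumerate}
The \emph{labeling cost} of $F$ under a protocol is the least number of labels with which a teacher who knows the target can teach it using $F$.

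\section{Bounding Feature Set Costs and Teaching Costs}

In this section we state the bounds, which are summarized in Table~\ref{tab:bounds}. Complete proofs are in the Appendix.

\subsection{Bounding Feature Set Costs}

The first proposition bounds the cost of specifying the target with a given feature set.

\begin{proposition}\label{prop:spec}
If $F$ is sufficient, there is a nonempty $S\subseteq X$ with $|S|\leq|F|+1$ such that $\lin(F,T)=\target$ whenever $S\subseteq T\subseteq X$.
\end{proposition}

Allowing supersets matters under EDF, because the examples that exposed errors stay in the training set. The case $T=S$ is Proposition~7 of MSZ for $\lin$.\footnote{That proposition is worded for any consistent linear learner, but it is proved and used only for $\lin$. Some restriction is necessary. Label all vertices of a convex $n$-gon negative. A consistent learner may cut off any unlabeled vertex with a line, and so may require all $n$ labels.} The second proposition bounds the cost of invalidation, and contains their Proposition~9.

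\begin{proposition}\label{prop:inval}
If $G$ is not sufficient and $p\in X$, there is $I\subseteq X$ with $|I|\leq|G|+1$ such that $I\cup\{p\}$ is an invalidation set for $G$.
\end{proposition}

\subsection{Bounding Teaching Costs}

Under Open-Featuring the teacher adds the features of $F$ and then labels $S$, so $|F|+1$ labels suffice. For EDF we obtain the main theorem of MSZ with one label to spare.

\begin{proposition}\label{prop:main}
With $\lin$ and the Error-Driven-Featuring protocol, every minimal sufficient feature set $F$ has labeling cost at most $2|F|+1$.
\end{proposition}

The last proposition shows that the short argument loses nothing. It plays no part in the upper bounds.

\begin{proposition}\label{prop:tight}
For every $d\geq2$ there are objects, a target and a feature lattice for which equality holds in Proposition~\ref{prop:main} with $|F|=d$.
\end{proposition}

\begin{table}[ht]
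\centering
\begin{tabular}{l|cc}
Number of labels & MSZ & This paper\\
\hline
Concept specification, Open-Featuring & $\leq|F|+1$ & $\leq|F|+1$\\
Invalidation & $\leq|F|+2$ & $\leq|F|+2$, one prescribed\\
Error-Driven-Featuring & $\leq2|F|+2$ & $\leq2|F|+1$, tight for $|F|\geq2$
\end{tabular}
\caption{Bounds for a feature set $F$ and the learner $\lin$.}
\label{tab:bounds}
\end{table}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adams, H.; Farnell, E.; and Story, B. 2020. Support vector machines and Radon's theorem. arXiv:2011.00617.
\item Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}. arXiv:2005.11818.
\item Calafiore, G., and Campi, M.~C. 2005. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming} 102:25--46.
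\item Kirchberger, P. 1903. \"Uber Tchebychefsche Ann\"aherungsmethoden. \emph{Mathematische Annalen} 57:509--540.
\item Liu, J., and Zhu, X. 2016. The teaching dimension of linear learners. \emph{Journal of Machine Learning Research} 17. arXiv:1512.02181.
\item Long, P.~M., and Long, R.~J. 2020. On the complexity of proper distribution-free learning of linear classifiers. In \emph{Algorithmic Learning Theory}.
\item Meek, C. 2016. A characterization of prediction errors. arXiv:1611.05955.
\item Meek, C.; Simard, P.; and Zhu, X. 2016. Analysis of a design pattern for teaching with features and labels. arXiv:1611.05950.
\item Rademacher, H., and Schoenberg, I.~J. 1950. Helly's theorems on convex domains and Tchebycheff's approximation problem. \emph{Canadian Journal of Mathematics} 2:245--256.
\item Radon, J. 1921. Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten. \emph{Mathematische Annalen} 83:113--115.
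\item Shimrat, M. 1955. Simple proof of a theorem of P.~Kirchberger. \emph{Pacific Journal of Mathematics} 5:361--362.
\item Vapnik, V., and Chervonenkis, A. 1974. \emph{Theory of Pattern Recognition}. Moscow: Nauka.
\item Watson, D. 1973. A refinement of theorems of Kirchberger and Carath\'eodory. \emph{Journal of the Australian Mathematical Society} 15:190--192.
\end{list}}

\section{Appendix}

In this section we prove the propositions. In the lemma, $P_x$ stands for the hypotheses that the example $x$ permits, and $C$ for those that the teacher wants to rule out. We say that $T\subseteq X$ \emph{excludes} $C$ if no point of $C$ lies in $P_x$ for all $x\in T$.

\begin{lemma}\label{lem:exclude}
Let $C$ and $P_x$, $x\in X$, be convex subsets of an $n$-dimensional affine space, and let $h^*$ lie in every $P_x$. If $X$ excludes $C$, then so does a set of at most $n$ objects.
\end{lemma}

\begin{proof}
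Let $T$ be a minimal set that excludes $C$. For each $x\in T$, minimality gives a point $h_x\in C$ that lies in $P_z$ for all $z\in T\setminus\{x\}$. If $|T|>n$, there is a nontrivial relation $\sum_{x\in T}a_x(h_x-h^*)=0$. Choose its sign so that $s=\sum_x a_x\geq0$, and scale it so that the positive coefficients sum to $1$. Then
\[
\sum_{a_x>0}a_xh_x \;=\; s\,h^*+\sum_{a_x<0}|a_x|\,h_x
\]
expresses one point $g$ as a convex combination in two ways. The left side shows that $g\in C$. For each $z\in T$, one of the sides omits the index $z$ and so uses only points of $P_z$. Hence $g\in P_z$ for all $z\in T$, a contradiction.
\end{proof}

\noindent{\bf Proposition \ref{prop:spec}.} {\em If $F$ is sufficient, there is a nonempty $S\subseteq X$ with $|S|\leq|F|+1$ such that $\lin(F,T)=\target$ whenever $S\subseteq T\subseteq X$.}

\begin{proof}
If $\target$ is constant, any one object will do. Otherwise let $h^*=(w^*,b^*)$ fit $X$ with least $\|w^*\|$, so that $w^*\neq0$. Apply Lemma~\ref{lem:exclude} in $\real^{|F|+1}$ with
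\[
P_x=\{h: y_xh(x)\geq1\},\qquad C=\{(w,b):\|w\|<\|w^*\|\}.
\]
It gives a set $S$ of at most $|F|+1$ objects that excludes $C$. This set has both labels, because the constants $\pm1$ lie in $C$. If $T\supseteq S$, then $h^*$ fits $T$ and no hypothesis with a shorter weight vector does. The learner therefore returns the sign of $h^*$, which is $\target$.
\end{proof}

\noindent{\bf Proposition \ref{prop:inval}.} {\em If $G$ is not sufficient and $p\in X$, there is $I\subseteq X$ with $|I|\leq|G|+1$ such that $I\cup\{p\}$ is an invalidation set for $G$.}

\begin{proof}
Treat the label as an extra feature, so that $h(x)=w\cdot G(x)+b+t\,y_x$. The triples $h=(w,b,t)$ with $h(p)=y_p$ form an affine space of dimension $|G|+1$. Within this space take
\[
P_x=\{h:y_xh(x)>0\},\qquad C=\{h:t=0\},\qquad h^*=(0,0,1).
\]
Since $G$ is not sufficient, $X$ excludes $C$. By Lemma~\ref{lem:exclude}, so does a set $I$ of at most $|G|+1$ objects. No hypothesis over $G$ separates $I\cup\{p\}$, since a positive multiple of it would lie in $C$ and in $P_x$ for all $x\in I$.
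\end{proof}

\noindent{\bf Proposition \ref{prop:main}.} {\em With $\lin$ and the Error-Driven-Featuring protocol, every minimal sufficient feature set $F$ has labeling cost at most $2|F|+1$.}

\begin{proof}
Let $d=|F|$ and take $S$ from Proposition~\ref{prop:spec}. If $d=0$, labeling $S$ suffices. Otherwise take a chain $\emptyset=F_0\subset\dots\subset F_d=F$ in $\scriptF$, and take $I$ from Proposition~\ref{prop:inval} with $G=F_{d-1}$ and any $p\in S$. Then $|S\cup I|\leq2d+1$.

The teacher labels $S\cup I$ in any order and answers each training error with the next feature of the chain. This is always possible, since no training error occurs over $F$. If the protocol stops early, it stops with $F$, the only sufficient set in the chain. Otherwise the training set becomes $S\cup I$, which is inseparable over $F_{d-1}$ and its subsets. All remaining features are then added, and $\lin(F,S\cup I)=\target$.
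\end{proof}

This completes the proof of the main theorem. It remains to give the example.

\medskip
\noindent{\bf Proposition \ref{prop:tight}.} {\em For every $d\geq2$ there are objects, a target and a feature lattice for which equality holds in Proposition~\ref{prop:main} with $|F|=d$.}

\begin{proof}
The objects are points of $\real^d$. The lattice is the chain in which $F_j$ consists of the first $j$ coordinates, and $F=F_d$. Put $\varepsilon=1/(4d)$. Let $A$ consist of the origin, labeled negative, and the $d$ points $v_i=e_i+\varepsilon(1,\dots,1)$, labeled positive. Choose affinely independent $u_1,\dots,u_{d-1}\in\real^{d-1}$, all with first coordinate $\varepsilon/2$, and let $\bar u$ be their mean. Let $Q$ consist of the positive points $(u_i,3M)$ and the negative point $(\bar u,-M)$, where $M$ is sufficiently large. Then $X=A\cup Q$ has $2d+1$ objects.

First, \emph{$T$ is an invalidation set for $F_{d-1}$ exactly when $T\supseteq Q$.} The set $Q$ is inseparable over $F_{d-1}$ because $\bar u$ is the mean of the $u_i$. If $T$ misses a point of $Q$, the projections of $T\cap Q$ to $\real^{d-1}$ are affinely independent, so some hypothesis over $F_{d-1}$ separates $T\cap Q$. The function $x_1-\varepsilon/2$ vanishes on $Q$ and separates $A$, so adding a large multiple of it gives a hypothesis that separates $T$.

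Second, \emph{for $B\subseteq A$ we have $\lin(F,Q\cup B)=\target$ exactly when $B=A$.} There are three cases.
\begin{itemize}
\item $B$ is empty. Any hypothesis that fits $Q$ has $4Mw_d\geq2$, so the learner uses $(x_d-M)/(2M)$. This is negative on all of $A$.

\item $B$ has exactly one label $y$. Then $y+2x_d/M$ fits $Q\cup B$, so the learner's hypothesis $h$ has $\|w\|\leq2/M$ and varies by less than $1$ on $A$. Since $yh\geq1$ on $B$, all of $A$ receives the label $y$.

\item $B=\{0\}\cup\{v_i:i\in J\}$ with $J\neq\emptyset$. Let $m$ be the mean of these $v_i$, and put $\rho=2\varepsilon+d\varepsilon^2<1/d$. From $v_i\cdot v_j=\rho+\delta_{ij}$ we get
\[
m\cdot v_i=\rho+1/|J|=\|m\|^2\quad(i\in J),\qquad m\cdot v_i=\rho\quad(i\notin J).
\]
Hence $h(x)=2\,m\cdot x/\|m\|^2-1$ fits $B$. It also fits $Q$, because its last weight is positive and $M$ is large. Any hypothesis that fits $B$ has $w\cdot m\geq2$ and so $\|w\|\geq2/\|m\|$. The learner therefore uses $h$. If $B=A$, then $h$ fits $X$. Otherwise $h(v_i)<0$ for $i\notin J$, because $\rho<1/|J|$.
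\end{itemize}
By the two claims, $F$ is the only sufficient set in the lattice. The teacher must label all of $Q$ before adding the last feature, and the protocol cannot stop until all of $A$ is labeled as well.
\end{proof}

\end{document}
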